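# FAILURE OF BOUNDARY UNIQUE CONTINUATION AND OF CONSTRAINT REGULARITY FOR A NEUMANN CONTROL PROBLEM IN A THREE-DIMENSIONAL LIPSCHITZ DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularity assumption behind the optimality conditions for elliptic boundary control with finitely many state constraints. For Neumann control and constraints at interior points, it holds at every control that is not bang-bang if the domain is planar or of class $C^{1,1}$. We show that this is false for Lipschitz domains in $\mathbb R^3$. We construct a bounded Lipschitz domain, with a large Lipschitz constant, in which a nontrivial finite combination of Neumann functions of $-\Delta+1$ vanishes on a boundary set of positive area. The same is done for $-\Delta$. Thus boundary unique continuation from sets of positive measure fails for the Neumann problem in dimension three, the lowest dimension in which it can fail.

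**Key words.** Boundary control, state constraints, constraint qualification, unique continuation, Lipschitz domains

**AMS subject classifications.** 49K20, 35J25, 35B60

## 1. Introduction.

This paper is concerned with elliptic boundary control problems having pointwise bounds on the control and finitely many constraints on the state. Casas and Tröltzsch [7] derived first and second order necessary conditions for such problems in bounded Lipschitz domains. Their proofs, like those in [6] and [8], rest on a regularity assumption: the derivatives of the active constraints must be linearly independent on the part of the boundary where the control stays away from its bounds. They point out that this is hard to check, since it involves the unknown solution.

For constraints at interior points there is a natural way to dispose of the assumption. If it fails at a control that is not bang-bang, a nontrivial combination of adjoint states satisfies a homogeneous boundary condition and vanishes on a boundary set of positive measure. One expects unique continuation to forbid this. It does so in planar Lipschitz domains, by Baratchart, Bourgeois and Leblond [4], and in $C^{1,1}$ domains of any dimension, by Li [12]; see also Adolfsson and Escauriaza [1]. We have found no published result that decides the question for a Lipschitz boundary in $\mathbb R^3$.

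Two related problems should be mentioned. If no boundary condition is imposed, Bourgain and Wolff [5] showed that the Cauchy data of a nonzero harmonic function can vanish on a set of positive measure; see also Aleksandrov and Kargaev [2]. Under a homogeneous Dirichlet condition, uniqueness in Lipschitz domains was conjectured in connection with Lin's work [13], and Tolsa [16] proved it for small Lipschitz constants.

We answer the Neumann question in the negative (Theorem 6.2). There are a bounded Lipschitz domain $\Omega\subset\mathbb R^3$, a boundary set $E$ of positive area, interior points $\xi_j$ and nonzero numbers $\lambda_j$ such that $\sum_j\lambda_jy(\xi_j)$ does not depend on the Neumann control applied on $E$. Consequently the regularity assumption, and the multiplier rule itself, can fail at an optimal control that is strictly between its bounds on all of $E$. The Lipschitz constant and the number of points are large and are not computed. Nothing is claimed about small Lipschitz constants or about the Dirichlet problem.

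The solution is carried towards $E$ by thin trenches cut into the boundary. They come in pairs with opposite potentials, so that almost nothing leaks into the body. The remaining leak is cancelled on $E$ by varying their widths. In dimension three the trenches lie over a planar graph, and the pairs cannot branch unless opposite signs cross. We achieve this with a junction of trenches of two different depths.

The sparse holes in $E$ are in the spirit of [5], and the production of faster oscillations from slower ones recalls Pliś [15] and Miller [14]. We also use Carleman's method [9], three-sphere inequalities as in [3] and [10], and the usual treatment of domains that collapse onto a graph [11].

Section 2 sets up the control problem. In section 3 we construct $E$ and prove an estimate for the Cauchy problem. Section 4 treats trenches of zero width, and section 5 those of small positive width. The main result is established in section 6.

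## 2. The Control Problem.

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain with boundary $\Gamma$. We denote by $y_u$ the solution of
$$-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_\nu y=b(x,y,u)\ \text{ on }\Gamma .$$
As in [7], $b$ is of class $C^2$ in $(y,u)$, its derivatives are bounded on bounded sets, and $b_y\le0$. Given distinct points $\xi_j\in\Omega$, consider
$$({\rm P})\qquad \text{Minimize } J(u),\qquad u_a\le u\le u_b,\qquad y_u(\xi_j)=\alpha_j,\quad 1\le j\le m .$$
At a feasible control $\bar u$, the derivative of the $j$-th constraint is $v\mapsto\int_\Gamma\varphi_jb_uv$, where
$$-\Delta\varphi_j+\varphi_j=\delta_{\xi_j}\ \text{ in }\Omega,\qquad\partial_\nu\varphi_j=b_y\varphi_j\ \text{ on }\Gamma .$$
With $\Gamma_\epsilon=\{u_a+\epsilon\le\bar u\le u_b-\epsilon\}$, assumption (4.1) of [7] reads:
$$\text{for some }\epsilon>0,\ \text{ the functions }\varphi_jb_u\text{ are linearly independent on }\Gamma_\epsilon. \tag{2.1}$$
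The following is a direct consequence of known results.

**PROPOSITION 2.1.** *Let $n=2$, or let $\Gamma$ be of class $C^{1,1}$. If $b_u\neq0$ a.e. and $\{u_a<\bar u<u_b\}$ has positive measure, then (2.1) holds.*

*Proof.* Otherwise the vectors $\lambda$ for which $\varphi=\sum\lambda_j\varphi_j$ vanishes on $\Gamma_\epsilon$ form a nonzero subspace, which shrinks as $\epsilon\downarrow0$. So some $\lambda\ne0$ gives $\varphi=0$ on $\{u_a<\bar u<u_b\}$.

On a $C^{1,1}$ boundary, the zero set of a nontrivial solution with bounded Robin coefficient has dimension at most $n-2$ [12, Theorem 1.1]. In a planar Lipschitz domain, a solution of ${\rm div}(\sigma\nabla v)=0$ with smooth $\sigma>0$ and $L^2$ Neumann data is zero if its Cauchy data vanish on a set of positive measure [4]. This applies to $v=e^{-x_1}\varphi$ and $\sigma=e^{2x_1}$, after removing small discs around the $\xi_j$. In both cases $\varphi\equiv0$, a contradiction. □

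From now on $n=3$ and $x=(x',x_3)$.

## 3. An Estimate for the Cauchy Problem.

Let $\sigma\ge0$ be a bounded function on $\mathbb R^2$ with Lipschitz constant at most $1/10$. The *Whitney squares of $\sigma$* are the maximal dyadic squares whose side does not exceed the minimum of $\sigma$ on them. They tile $\{\sigma>0\}$, their sides lie between $\sigma/3$ and $\sigma$, and the sides of touching squares have ratio $1/2$, $1$ or $2$.

Let $E$ be the set of $x'\in[0,1]^2$ such that, for all $j\ge1$ and $i=1,2$,
$${\rm dist}(x_i,2^{-j}\mathbb Z)\ge\tfrac1{100}j^{-2}2^{-j},\qquad {\rm dist}(x',2^{-j}\mathbb Z^2)\ge\tfrac1{100}j^{-2/3}2^{-j}. \tag{3.1}$$
It is compact. The excluded area is at most $\sum_j(0.04\,j^{-2}+0.0004\,j^{-4/3})<1$, so $|E|>0$. We identify $E$ with $E\times\{0\}$ and put
$$U=\mathbb R^2\setminus E,\qquad d=\min\{1,{\rm dist}(\cdot,E)\},\qquad L=1+\log(1/d).$$
The Whitney squares of $d/10$ are called *blocks*. Let $\Sigma$ be the union of their boundaries, $\rho={\rm dist}(\cdot,\Sigma)$, and
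$$\delta_0=\frac d{L^3},\qquad \delta=\frac{\delta_0^2}{100(\delta_0+\rho)} .$$
Both functions are extended by zero on $E$. The Lipschitz constant of $\delta$ is at most $1/20$. For a block $S$, let $\delta_S$ be the value of $\delta_0$ at its center.

On each block let $\rho_1,\dots,\rho_4$ be the distances to the four sides, and set
$$g=K_0\Big(\sum_i\rho_i^{-1}\Big)^{-1},$$
with $g=0$ on $\Sigma\cup E$. The absolute constant $K_0\ge400$ is fixed in the proof of Theorem 3.4. We have
$$K_0\rho/4\le g\le K_0\rho,\qquad|\nabla g|\le K_0,\qquad|D^2g|\le CK_0/\rho .$$

For $x'\in\Sigma$, let $A_0(x')$ be the distance along $\Sigma$, in the metric $|dx'|/\delta_0$, from $x'$ to the complement of $(-2,2)^2$. Extend $A_0$ to each block $S$ as a nonnegative function with Lipschitz constant $C/\delta_S$, and define
$$A=A_0+(\rho/\delta_S)^2\quad\text{on }S .$$

**LEMMA 3.1.** *We have $A\le CL^6$ and $|\nabla A|\le C/\delta$. Every $x'\in U\cap(-2,2)^2$ is joined to $\partial[-2,2]^2$ by a path in $U$ on which $A\le A(x')+C-cl$, where $l$ is the length travelled in the metric $|dx'|/\delta$.*

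*Proof.* Take $j$ with $2^{-j}\le d(x')/2<2^{1-j}$ and move straight to the nearest point of $2^{-j}\mathbb Z^2$. For $i=j,\dots,1$, move along the lines of the grid $2^{-i}\mathbb Z^2$ to a nearest point of $2^{1-i}\mathbb Z^2$. Then leave the square along a line of $\mathbb Z^2$.

By (3.1), $d\ge ci^{-2}2^{-i}$ on the $i$-th leg. Hence the path meets at most $CL(x')^3$ blocks, and each has a boundary of $\delta_0$-length at most $CL(x')^3$. This gives $A_0\le CL^6$. The other bounds are immediate.

For the last assertion, go straight to the nearest side of the block and then follow a shortest path in $\Sigma$. While $\rho/\delta_S$ decreases from $t_0$ to $t$, we have $l\le C(t_0^2-t^2+1)$, and $A$ changes by at most
$$-(t_0^2-t^2)+C(t_0-t)\le-(t_0^2-t^2)/2+C .$$
On $\Sigma$ it decreases at the rate $1/100$. □

In the rest of this section $0\le\kappa\le1$. The linear dependence of the exponent on $\epsilon$ in the next lemma is essential.

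**LEMMA 3.2.** *Let $B$ be a ball of radius $R\le1$. Suppose that $w\in C^2(B)$ vanishes on a ball of radius $\epsilon R$ contained in $B$, with $\epsilon\le1/2$. If $R^2|\Delta w-\kappa^2w|\le e^a$ and $|w|\le e^b$, where $a\le b$, then on the concentric ball of radius $R/2$*
$$\log|w|\le a+(1-c_0\epsilon)(b-a)+C\log(1/\epsilon),$$
*with absolute constants $c_0,C>0$.*

*Proof.* Subtract from $w(x)\cos\kappa x_4$ the Newtonian potential of its Laplacian, and rescale. We obtain a harmonic function $v$ in the unit ball of $\mathbb R^4$, with $|v|\le Ce^b$ everywhere and $|v|\le Ce^a$ on a ball $B(\xi,\epsilon)$.

Let $t=1-|\xi|\ge\epsilon$, and let $M$ be a Möbius map of the unit ball with $M(0)=\xi$. The function $|M'|\,v\circ M$ is harmonic and $ct\le|M'|\le C/t$. Moreover $M$ maps $B(0,c\epsilon/t)$ into $B(\xi,\epsilon)$, and $M^{-1}$ maps $B(0,1/2)$ into $B(0,1-ct)$.

The $L^2$ means of a harmonic function over spheres are log-convex in the logarithm of the radius. Interpolation gives the exponent
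$$\frac{\log(1-ct/2)}{\log(c\epsilon/t)}\ge c_0\epsilon .$$
Passing from means to point values costs a power of $t$. □

**LEMMA 3.3.** *Let $K,T,R\ge1$ and $|v|\le K$. Let $t=x_3-\gamma(x')$, where $|\nabla\gamma|\le K$ and $|D^2\gamma|\le K/R$ for $|x'|<R$. Suppose that $\Delta p=\kappa^2p$ and $|p|\le e^{KR}$ in $\{|x'|<R,\ 0<t<R\}$, and that*
$$|p|\le\exp\big(v\cdot x'+K|x'|^2/R+K(1+|x'|)^{1/2}\big)\quad\text{for }t\le1/K .$$
*Then $|p|\le C(K,T)$ at the points with $x'=0$ and $t\le T$.*

*Proof.* We may assume that $R$ is large. Take $\alpha>0$ small and then $N$ large, both depending only on $K$, and put
$$W(t)=Nt-\frac{Nt^2}{4\alpha R}+(1+t)^{3/4},\qquad\Psi_0=v\cdot x'+\frac{32K|x'|^2}R+W(t),$$
$$\Psi=\Psi_0+K(1+|x'|)^{1/2}.$$
It suffices to bound the maximum $M$ of $|p|e^{-\Psi}$ on $\{|x'|\le R/2,\ 1/(2K)\le t\le\alpha R\}$. Assume $M>1$. Since $\Psi\ge KR$ where $|x'|\ge R/4$ or $t\ge\alpha R/2$, the maximum is attained at a point $x_*$ with $|x_*'|<R/4$ and $1/K<t_*<\alpha R/2$.

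We show that $t_*$ is bounded. Suppose it is large, and move the origin to $x_*$. Let $r=t_*/(100K)$, let $e$ be the unit vector along $\nabla t(x_*)$, and let $2\sigma$ be the minimum of $|W''|$ on $[t_*/2,2t_*]$. Then
$$\sigma\ge N/(4\alpha R),\qquad cr^{-5/4}\le\sigma\le1,\qquad\sigma r\le1+N/(800K).$$
Also $N/2\le W'\le N+1$. For small $\alpha$ it follows that $D^2\Psi_0\le-\sigma\,e\otimes e+\sigma I/50$ on $B(0,r)$. With
$$\phi=\nabla\Psi_0(0)\cdot x-\tfrac\sigma2(e\cdot x)^2+\tfrac\sigma{50}|x|^2,$$
maximality gives
$$|p/p(0)|\le\exp\big(\phi-\sigma|x|^2/100+Kr^{1/2}\big)\quad\text{on }B(0,r). \tag{3.2}$$
For large $N$ we have $e\cdot\nabla\phi\ge|\nabla\phi|/2\ge1$ on this ball.

Let $\mathcal L=e^{-\phi}(\Delta-\kappa^2)e^\phi$. The commutator of its symmetric and antisymmetric parts gives, for $u$ supported in the ball,
$$\|\mathcal Lu\|^2\ge-4\int D^2\phi(\nabla u,\nabla u)-4\int D^2\phi(\nabla\phi,\nabla\phi)u^2\ge\frac{21\sigma}{25}\int|\nabla\phi|^2u^2-\frac{4\sigma}{25}\int|\nabla u|^2 .$$
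Since $\int|\nabla u|^2\le\int|\nabla\phi|^2u^2+\|\mathcal Lu\|\|u\|$, we obtain $\sigma\|u\|^2\le C\|\mathcal Lu\|^2$.

Take $u=\zeta e^{-\phi}p/p(0)$, where $\zeta$ is a cutoff equal to one on $B(0,r/2)$. Interior estimates and (3.2) give
$$\|u\|\ge c,\qquad\|\mathcal Lu\|\le Cr^{3/2}\exp(-cr^{3/4}+Kr^{1/2}).$$
Hence $r$ is bounded.

Now $|p|\le CMe^{\Psi(x_*)}$ near the vertical segment below $x_*$, while $|p|\le Ce^{\Psi(x_*)}$ on its part with $t\le1/K$ and nearby. A bounded chain of three-ball inequalities gives $M\le CM^{1-\theta}$ with $\theta=\theta(K)>0$. □

For $x',z'\in U$ define
$$\Lambda(x',z')=\frac{(\delta(x')+\delta(z')+|x'-z'|)^2}{\delta(x')\delta(z')} .$$

**THEOREM 3.4.** *Let $\beta\ge0$, $T\ge1$, $H_1\ge K_0$, and $x_0'\in U\cap[-\frac52,\frac52]^2$. Put $F=\beta A+5\log\Lambda(x_0',\cdot)$. Let $p$ be a bounded solution of $\Delta p=\kappa^2p$ in $\{|x'|_\infty<9/2,\ g<x_3<H_1\}$ with $\partial_3p=0$ on the top. Suppose that*
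$$|p|+\delta|\nabla p|\le e^{F(x')}$$
*in the layer $\{|x'|_\infty\le4,\ x_3<g+2\delta\}$ and in the shell $\{3\le|x'|_\infty\le4\}$. Then*
$$|p(x_0',x_3)|\le C(\beta,T,H_1)\,e^{\beta A(x_0')}\quad\text{for }x_3<g(x_0')+T\delta(x_0').$$

*Proof.* Cut $p$ off in the layer and in the shell. This gives a bounded function $w$ that vanishes for $x_3\le g$ and equals $p$ for $x_3\ge g+\delta$, $|x'|_\infty\le3$. The function $f=\Delta w-\kappa^2w$ is supported in the layer and the shell, and $|f|\le C\delta^{-2}e^F$.

*Step 1: a global bound.* At a point of the layer with $x_3\ge h$ we have $d\ge ch$. Write $t=\log(1/h)$, with $h$ small. Lemma 3.1 gives
$$\log|f|\le a(t):=5\log(1/\delta(x_0'))+C_1t^6\quad\text{on }\{x_3\ge h\}.$$
Let $e(t)$ be the positive part of $\log\sup_{x_3\ge h}|w|-a(t)$. It is a bounded function of $t$.

By the second condition in (3.1), every $x'$ is within $h/4$ of a point $z'$ with $\rho(z')\ge4h'$, where $h'=ct^{-2/3}h$. Thus $w=0$ on $B((z',2h'),h')$. Apply Lemma 3.2 in $B((z',h),h-h')$ to bound $w(x',h)$, and use the maximum principle above the plane $x_3=h$. With $t'=\log(1/h')\le t+C\log t$, we get
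$$e(t)\le(1-ct^{-2/3})e(t')+Ct^5\log t .$$
For $t\ge t_0$ and a large $C_2$, the function $e_1=e-C_2t^6$ therefore satisfies $e_1(t)\le(1-ct^{-2/3})e_1(t')$. As $e_1$ is eventually negative, iteration yields $e_1\le0$.

From here on, $d,L,\rho,\delta$ are evaluated at $x_0'$, and $S$ is a block containing $x_0'$. Take $h$ of the order of $\delta_S^2/d$, and use the hypothesis below that height. We obtain
$$\log|w|\le CL^6\le C(d/\delta_S)^2\quad\text{for }|x'-x_0'|\le d/2. \tag{3.3}$$

*Step 2: descent between the blocks.* Let $q\in\partial S$ be nearest to $x_0'$, and put $\rho_0=\rho+\delta_S$. Let $\mu(h)$ be the positive part of $\log\sup_{B((q,0),h)}|w|-\beta A_0(q)$.

For $\rho_0\le h\le d/8$, on $B((q,0),2h)$ we have
$$\log(h^2|f|)\le\beta A_0(q)+C(h/\delta_S)^2 .$$
Each point of this ball is within $34h/K_0$, horizontally, of a point at which the distance to $\Sigma$ is at least $24h/K_0$. The function $w$ vanishes on the ball of radius $10h/K_0$ around the latter point, because $g\ge3h$ there.

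We can therefore apply Lemma 3.2 $\lfloor K_0/50\rfloor$ times, with $R=50h/K_0$ and $\epsilon=1/5$. Fix $K_0$ so that $(1-c_0/5)^{\lfloor K_0/50\rfloor}\le1/8$. Then
$$\mu(h)\le C(h/\delta_S)^2+\mu(2h)/8 .$$
Together with (3.3), this gives $\mu(h)\le C(h/\delta_S)^2$. Consequently, for every $T'$,
$$\log|w|\le\beta A(x_0')+C_{T'}(\rho_0/\delta_S)^2\quad\text{for }|x'-x_0'|\le\rho/2,\ \ x_3\le T'\rho_0. \tag{3.4}$$
If $(T'+2)\rho_0>d/8$, this follows directly from (3.3).

*Step 3: conclusion.* Let $R=\rho/(2\delta)$. If $R$ is bounded, (3.4) proves the theorem. Otherwise $R$ is comparable to $(\rho_0/\delta_S)^2$. Move the origin to $(x_0',g(x_0'))$ and take $\delta$ as the unit of length.

The distance to $\partial S$ is at most the affine distance to the side containing $q$. The Lipschitz constant of $A_0$ is now $CR^{-1/2}$. Hence, for $|x'|<R$,
$$F-\beta A(x_0')\le v\cdot x'+C|x'|^2/R+C(1+|x'|)^{1/2},\qquad|v|\le C .$$
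By (3.4), Lemma 3.3 applies to $e^{-\beta A(x_0')}p$. □

## 4. The Limit Circuit.

The Whitney squares $Q$ of $\delta$ are called *cells*. We write $\ell_Q$ for the side, $x_Q$ for the center, and $Q^*$ for the union of the cells touching $Q$. Cells not contained in $[-2,2]^2$ are *roots*. Two cells are *adjacent* if they share a segment.

**LEMMA 4.1.** *There are $c_1>0$ and integers $A^\sharp(Q)\ge0$, with $|A^\sharp(Q)-A/c_1|\le C$ on $Q$, such that every cell other than a root has an adjacent cell with a smaller value of $A^\sharp$.*

*Proof.* By Lemma 3.1, such a cell $Q$ starts a chain of adjacent cells $Q_0,Q_1,\dots$ that ends at a root and satisfies $A(x_{Q_i})\le A(x_Q)+C-c_1i$. Let $A^\sharp(Q)$ be the minimum of $\max_i(\lceil A(x_{Q_i})/c_1\rceil+i)$ over all chains from $Q$ to a root. The second cell of an optimal chain has a smaller value. □

Choose such an adjacent cell and call it the *parent* of $Q$. The *used* cells are those in $[-2,2]^2$ and their parents. All sums over $Q$ run over used cells. For a constant $\beta\ge4$, fixed in Theorem 4.4, put
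$$I_Q=e^{-\beta A^\sharp(Q)},\qquad w_Q=\ell_QI_Q .$$
A cell has at most eight children, so
$$\sum_{Q\text{ child of }Q'}w_Q\le w_{Q'}/2,\qquad\sum_QI_Q^2/\ell_Q<\infty. \tag{4.1}$$

We next replace the graph of $g$ by a terraced surface. For every cell, rescale a fixed tensor product bump so that it equals one on $Q$ and is supported in $\frac{11}{10}Q$. Normalize these bumps to a partition of unity $\{\chi_Q\}$ on $U$. Choose $h_Q\in\ell_Q\mathbb Z$ with $g-C\delta\le h_Q\le g-\delta$ on $\frac{11}{10}Q$. Let $\tilde g$ be the sum of the $h_Q\chi_Q$ over all cells, extended by zero on $E$.

Then $\tilde g$ is Lipschitz on $\mathbb R^2$, smooth on $U$, and constant on the *terrace* $\frac34Q$. Two adjacent terraces are joined by a *ramp*, the segment that crosses the common side orthogonally at its midpoint. Near a ramp, $\tilde g$ depends only on the coordinate along it.

A *wire* consists of a smooth curve $\gamma(z)$ on terraces and ramps, parametrized by arclength, a smooth depth $H(z)>0$, and a half-width $\theta(z,y)$ for $0\le y\le H(z)$. We require that $\theta/(H-y)$ be positive and Lipschitz, and that $\partial_y\theta\le-c<0$. The wire is *plain* if $\theta=H-y$.

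Its *sheet* is the region $0<y<H(z)$ of the $(z,x_3)$ plane, where $y=\tilde g(\gamma(z))-x_3$. Gradients on a sheet are taken in $(z,x_3)$. A *solution* on a wire is a weak solution of ${\rm div}(\theta\nabla V)=0$ that vanishes on the top $y=0$ and satisfies the natural condition at the bottom.

A *circuit* is a graph whose edges are wires. Its vertices, the *nodes*, lie on terraces. Several wires may lie over the same curve. Let $\mathcal H$ be the space of functions on the sheets with $\int\theta(|\nabla v|^2+v^2)$ locally finite, whose traces at each node agree at all depths common to two wires.

Consider a plain wire of constant depth on a terrace, and put $r=H-y$. Its solutions are axially symmetric harmonic functions in a cylinder of radius $H$. The modes are $e^{\pm k_iz}\psi_i$, where $\psi_i=J_0(k_ir)$ and $k_iH$ is the $i$-th zero of the Bessel function $J_0$. We write $\psi=\psi_1$ and $k=k_1$.

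Let $\mathcal P$ be the space of $C^2$ functions of $r/H\in[0,1]$ whose derivative vanishes at both ends. By Bessel's equation, $\psi_i/\psi\in\mathcal P$, with a norm that is polynomial in $i$.

A *terminal with potential $a$* is a node at which $V=a\psi$. The *current* of a plain wire at a terminal is $\partial_zV/\psi$, where $z$ is the distance from the node. It belongs to $\mathcal P$, by separation of variables. We call $q\in\mathcal P$ *good* if $\|q/c-1\|_{C^2}<\epsilon_0$ for some $c>0$. Here $\epsilon_0$ is a small absolute constant.

**LEMMA 4.2.** *If $q$ is good, there are a wire of length $H$ and constant depth $H$, called a stub, and a solution on it such that*
$$V=\psi,\quad\theta\,\partial_zV=-r\psi q\quad\text{at }z=0,\qquad\partial_zV=0\quad\text{at }z=H .$$

*Proof.* Take
$$V=\frac{\cosh k(H-z)}{\cosh kH}\,\psi,\qquad W=\sinh\big(k(H-z)\big)\,rJ_1(kr).$$
Then $\nabla V\cdot\nabla W=0$, so $V$ is a solution for $\theta=rf(W)$, whatever the Lipschitz function $f$. Define $f$ by $f(W(0,r))=q(r)/(k\tanh kH)$.

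The derivative $\partial_rW(0,r)$ is positive for $0<r<H$ and has simple zeros at both ends. Hence $f$ is Lipschitz. If $\epsilon_0$ is small, $\partial_r\theta=f+rf'\partial_rW$ is bounded below by a positive constant. □

Thus a terminal with potential $a$ can be balanced by attaching a stub, provided that the sum of its currents, divided by $a$, is good.

**LEMMA 4.3.** *There is an absolute constant $l_0$ with the following properties.*

(a) *Suppose that a plain wire lies on a terrace and has constant depth $H$ along a length $l_0H$ at each end, where $H$ may differ at the two ends. The solution with potential $1$ at one end and $0$ at the other has a good current at the latter.*

(b) *Consider a star on a terrace made of plain wires of length $l_0$, nine of depth $1$ and nine of depth $1/2$. Call one wire of each depth an input and the others outputs. For small $b>0$ there is a weak solution on the star whose potentials at the outer ends are $b$ for the deep outputs, $-b$ for the shallow outputs, $a_1>0$ for the deep input and $-a_2<0$ for the shallow input. As $b\to0$, the output currents, multiplied by the sign of their potentials, tend to good functions.*

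*Proof.* (a) The solution is positive inside the sheet. At distance $l_0H$ from the second end, its coefficients in the basis $\{\psi_i\}$ therefore satisfy $c_1>0$ and $|c_i|\le Ci^Cc_1$. The current is
$$\sum_i\frac{c_ik_i}{\sinh(k_il_0H)}\,\frac{\psi_i}\psi ,$$
which is good for large $l_0$.

(b) Let $e_1(v)$ and $e_2(v)$ be the integrals of $\theta\psi v$ over the central node, formed with the deep and the shallow $\theta,\psi$ respectively. They are independent positive functionals. Minimize $\int\theta|\nabla v|^2$ among the $v\in\mathcal H$ that vanish on the tops and at the outer ends and satisfy $e_1(v)=1$, $e_2(v)=-1$. The minimizer $V_0$ has energy bounded independently of $l_0\ge1$, and
$$\int\theta\nabla V_0\cdot\nabla v=\alpha_1e_1(v)-\alpha_2e_2(v),\qquad\alpha_1+\alpha_2>0 .$$
If $\alpha_1$ and $-\alpha_2$ were both nonnegative, or both nonpositive, the maximum principle would give $V_0$ a constant sign. This contradicts the constraints. Hence $\alpha_1,\alpha_2>0$.

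On each wire, the first coefficient of $V_0$ at the center is fixed and nonzero, and the others grow at most polynomially. As in (a), the currents at the outer ends are good, up to the stated sign, when $l_0$ is large.

On a wire whose outer potential is to be $a$, add $a\psi\sinh(kz)/\sinh(kl_0)$, with $z$ measured from the center. The sum is a weak solution on the star if the numbers $ak/\sinh(kl_0)$ add up to $\alpha_1$ over the deep wires and to $-\alpha_2$ over the shallow ones. This determines $a_1$ and $a_2$, and they are positive for small $b$. □

Two wires are *twins* if they have the same curve, depth and half-width and carry opposite solutions. A *cable* consists of four wires over one curve, whose potentials have the signs $+,-,+,-$ from left to right.

**THEOREM 4.4.** *For a suitable $\beta$ there are a circuit and a function $V\in\mathcal H$, vanishing on the tops, with the following properties.*

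(i) *Up to translation and dilation, there are only finitely many possibilities for $\tilde g$, the circuit and $V/I_Q$ over $Q^*$. All depths over $Q$ are at most $\ell_Q$.*

(ii) *Every used cell $Q$ other than a root is joined to its parent by a cable of plain wires, its link. On the terrace of $Q$, the curve of the link is not contained in a line. It ends with a segment along which the depths are constant and $V$ is a nonzero solution. Only links leave the terraces.*

(iii) *There is a bounded function $f$, supported on the links inside the terraces of roots, such that*
$$\sum_{\rm wires}\int\theta\,(\nabla V\cdot\nabla v-fv)=0 \tag{4.2}$$
*for every $v\in\mathcal H$ that is supported on finitely many wires and has top trace $\Phi\circ\gamma$ for some smooth $\Phi(x')$.*

(iv) *The curves can be displaced by $O(\varepsilon)$ in $C^1$, relative to the size of the cell, so that different wires meet only at common nodes and have different directions there. Along the ramps and along a fixed part $J$ of the final segment of each link, the displacement is a translation.*

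*Proof.* Let $H=H_0\ell_Q$, with $H_0$ so small that the following arrangement fits on the terrace of $Q$. Potentials are given in units of $I_Q$.

1. The link of $Q$ ends at four terminals with potentials $a_1,-a_2,a_2,-a_1$ and depths $H,H/2,H/2,H$.

2. The first two terminals feed a star of Lemma 4.3(b). Its sixteen outputs are ordered deep, shallow, deep, and so on. The last two terminals feed the mirror image of this star, with the opposite solution. Both stars lie over one segment. The 32 outputs end at terminals whose potentials are alternately $b$ and $-b$.

3. Plain wires over the next segment lead from these to terminals of depth $H$ with potentials $\pm b'$, keeping the signs.

4. From there, 32 plain wires of equal length and depth $H$ lead to terminals with potentials $\pm b''$, again keeping the signs. They are grouped into eight consecutive cables, which leave along eight different rays.

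5. Some of these cables are continued by the links of the children. Their curves are disjoint and respect the cyclic order of the children. We choose them from a finite list, subject to (ii) and to the hypothesis of Lemma 4.3(a).

On the wires in items 3 to 5, $V$ is the solution with the prescribed end potentials.

Choose $b$ small, then $b'\ll b$, then $b''\ll b'$, and finally $\beta$ large. By Lemma 4.3, the sum of the currents at each terminal is dominated by that of the incoming wire. Divided by the potential, it is good. Attach the stub of Lemma 4.2 and let it run backwards beside the incoming wire.

A link that starts in a root has no preceding terminal. We give it the initial potentials $\pm b''$ and multiply $V$ by a cutoff in $z$ that vanishes near its start. This produces $f$.

The differences of $A^\sharp$ between touching cells are bounded integers, so (i) holds. Property (ii) holds by construction. Every node joins consecutive wires, and the order from left to right is never changed. This gives (iv).

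If $v$ vanishes on the tops, (4.2) holds because all nodes are balanced. It remains to test with $v=\Phi\circ\gamma$, for which it suffices to arrange all wires in pairs of twins. In items 2 and 3, and for the stubs at the terminals of items 1 to 3, use the mirror symmetry. For the wires and stubs of item 4 and for the links, pair the first wire of each cable with the fourth and the second with the third. □

## 5. The Perturbed Domain and the Adjoint Equation.

Let $\varepsilon>0$ be small and displace the curves as in Theorem 4.4(iv). All choices below are made for each of the finitely many configurations, in units in which $\ell_Q=I_Q=1$.

Approximate $V$ within $\varepsilon$ in the weighted $H^1$ norm by a Lipschitz function $V^\varepsilon\in\mathcal H$. We require that $V^\varepsilon$ vanish on the tops, be independent of $z$ near the nodes, and equal $V$ over the segments $J$. To do this at a node, first approximate on a deepest wire. On each other wire, subtract a cutoff of the function on that deepest wire; the remainder has zero trace at the node.

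For $s>0$, replace each wire by the *trench*
$$\{(\gamma(z)+t\,n(z),\ \tilde g-y):\ |t|<s\,\theta(z,y),\ 0\le y<H(z)\},$$
where $\gamma$ is the displaced curve and $n$ its unit normal. At each node add a vertical cone of radius $Ks(H-y)$, where $H$ is the largest depth at that node.

Take $K=K(\varepsilon)$ so large that the cones contain the ends of the trenches and all their overlaps. Then take $s=s(\varepsilon)$ so small that
$$K^2s\,(1+{\rm Lip}\,V^\varepsilon)^2\le\varepsilon,$$
that $V^\varepsilon$ is independent of $z$ inside the cones, and that the coordinates $(z,t,x_3)$ are isometric up to a factor $1+O(\varepsilon)$.

Let $\mathcal T$ be the union of the trenches and cones, and $\mathcal T_Q$ its part over $Q$. Put
$$\Omega_0=\{|x'|_\infty<5,\ \tilde g<x_3<H_1\},\qquad\Omega=\Omega_0\cup\mathcal T,\qquad\omega=\Omega_0\cap\{|x'|_\infty>2\}.$$
Since $\partial_y\theta\le-c$, the bottom of $\Omega$ is the graph of a function that is uniformly Lipschitz on $U$ and is $O(d)$. So it is a Lipschitz graph containing $E$, and $\Omega$ is a Lipschitz domain.

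Fix a ball $B_0$ with closure in $\omega\cap\{|x'|_\infty>9/2\}$. For $0\le\kappa\le\varepsilon$, the form
$$a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+\kappa^2uv)+\int_{B_0}u\int_{B_0}v$$
is coercive on $H^1(\Omega)$.

Let $u_0$ equal $V^\varepsilon$ in $\mathcal T$, independently of $t$, and zero in $\Omega_0$. It belongs to $H^1(\Omega)$ by (4.1). Let $f_0$ be a finite linear combination of indicators of balls, compactly contained in the trenches over the roots, with $\|f_0-f\|^2_{L^2}\le\varepsilon s$. The residual of $u_0$ is
$$r_0(v)=a(u_0,v)-\int f_0v .$$

For a cell $Q$ other than a root, let the *zone* $Z_Q$ be the part over $J$ of the four trenches of its link. Let $\tau_Q(z,y)$ be a Lipschitz function on the four sheets over $J$ that vanishes on the top and at the ends of $J$. Put $\|\tau_Q\|=\ell_Q\,{\rm Lip}\,\tau_Q$.

If $\tau=(\tau_Q)$ is uniformly small, the map $t\mapsto(1+\tau)t$ takes $\Omega$ onto a Lipschitz domain $\Omega_\tau$. Let $a_\tau$ be the pull-back to $\Omega$ of the corresponding form on $\Omega_\tau$. Its coefficients are smooth functions of $\tau$ and $t\nabla\tau$. The derivative of $a_\tau(u_0,v)$ at $\tau=0$ is
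$$a'(\tau,v)=\sum_Q\int_{Z_Q}\big[\tau(\nabla V\cdot\nabla v+\kappa^2Vv)-t\,\partial_tv\,\nabla\tau\cdot\nabla V\big].$$

We need some local norms. Let $D_Q=\{x'\in Q,\ \tilde g<x_3<\tilde g+M_0\ell_Q\}$, with $M_0$ so large that its top lies above $g+3\delta$. Let $D_Q^*$ be the similar box over $Q^*$, of height $3M_0\ell_Q$. We fix $H_1$ above all these boxes. Define
$$|v|_X^2=\frac1{s\ell_Q^3}\int_X(\ell_Q^2|\nabla v|^2+v^2)\quad(X\subset\mathcal T),\qquad[v]_Q=\ell_Q^{-3/2}\|v\|_{L^2(D_Q)}+|v|_{\mathcal T_Q}.$$
Define $[v]_Q^*$ in the same way, using $D_Q^*$ and the part of $\mathcal T$ over $Q^*$.

An *adjoint state* is the solution $p\in H^1(\Omega)$ of
$$a(p,v)=\int_E\mu_Ev+\sum_Q\mu_Q(v)\qquad\forall v\in H^1(\Omega),$$
where $\mu_E\in L^\infty(E)$ and $\mu_Q\in H^1(Z_Q)^*$, with only finitely many $\mu_Q$ nonzero. It is bounded on $\{x_3>g\}$, by the De Giorgi–Stampacchia estimate. Put
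$$o_Q=\frac1{sw_Q}\sup_{\|\tau_Q\|\le1}|a'(\tau_Q,p)|+\frac{\|\mu_Q\|}{s\ell_Q},\qquad o_Q^*=\sum_{Q'\subset Q^*}o_{Q'} .$$
Here $\|\mu_Q\|$ is the norm dual to $|\cdot|_{Z_Q}$, and $o_Q=0$ for roots. Let $c_Q$ be the mean of $p$ over $D_Q$.

**LEMMA 5.1.** *For every $\eta>0$ there is $C_\eta$ such that, for all small $\varepsilon$, all adjoint states and all used cells,*
$$|r_0(\chi_Qp)|\le\eta\,sw_Q\,([p]_Q^*+o_Q^*), \tag{5.1}$$
$$[p-c_Q]_Q+|c_Q-c_{Q'}|\le\eta[p]_Q^*+C_\eta o_Q^* . \tag{5.2}$$
*Here $Q'$ is the parent of $Q$. The term containing it is omitted for roots.*

*Proof.* We argue by contradiction along a sequence $\varepsilon\to0$, passing freely to subsequences. By Theorem 4.4(i) we may fix the configuration, with $\ell_Q=I_Q=1$. We may also assume $[p]_Q^*+o_Q^*\le1$ and, for (5.2), $o_Q^*\to0$. It suffices to show that $s^{-1}r_0(\chi_Qp)$, respectively the left side of (5.2), tends to zero.

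*Step 1: the limit in the body.* Write $D=D_Q^*$. Extend test functions that vanish near the top and sides of $D$ into $\mathcal T$, by vertical reflection in the graph of $\tilde g$. The equation of $p$ becomes
$$\int_D(\nabla p\cdot\nabla v+\kappa^2pv)=\sum\mu_{Q'}(v)-\int_{\mathcal T}(\nabla p\cdot\nabla v+\kappa^2pv).$$
The right side is bounded by $C\sqrt s\,\|v\|_{H^1(D)}$, and also by $Cs\|v\|_{C^1}$.

Let $p_1$ solve this equation with zero values on the top and sides of $D$. Then $p_1/\sqrt s$ tends weakly to zero in $H^1(D)$. The opening $O$ of $\mathcal T$ has area $O(s)$. By Rellich's theorem and the $L^4$ trace inequality,
$$\int_Dp_1^2=o(s),\qquad\int_Op_1^2\le C|O|^{1/2}s=o(s), \tag{5.3}$$
the second estimate holding away from the sides of $D$.

The function $p_2=p-p_1$ satisfies the homogeneous equation and the Neumann condition on the graph of $\tilde g$. It converges to a harmonic function $p_\infty$, weakly in $L^2(D)$ and locally in $C^1$ up to that graph.

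*Step 2: the limit in the trenches.* Rescale $t$ by $s$. On each wire, $p$ is then bounded in $H^1$ of a fixed Lipschitz domain, and its transversal derivative tends to zero. So it converges, weakly in $H^1$ and strongly in $L^2$, to a function $P(z,x_3)$. By (5.3), the top trace of $P$ is that of $p_\infty$.

At each depth, the end pieces of length $s$ of the trenches at a node lie in one disc, a section of the cone. By Poincaré's inequality in this disc, the means of $p$ over two such pieces differ by $O(K\sqrt s)$ in $L^2_{\rm loc}(dy)$. Hence $P\in\mathcal H$ locally.

The cones contribute $o(s)$ to $r_0(\chi_Qp)$, by the choice of $s$. Therefore
$$s^{-1}r_0(\chi_Qp)\to2\sum\int\theta\big(\nabla V\cdot\nabla(\chi_QP)-f\chi_QP\big).$$
This is zero by (4.2), which proves (5.1).

*Step 3: the limit is constant if $o_Q^*\to0$.* Consider a link with one end in $Q$; there is at least one. On its sheets ${\rm div}(\theta\nabla P)=0$, with the natural condition at the bottom. Over $J$ we have $\int\theta\tau\nabla V\cdot\nabla P=0$ for all $\tau$, so $\nabla V\cdot\nabla P=0$ there.

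Over $J$, both $V$ and $P$ are axially symmetric harmonic functions. On the axis the identity reads $\partial_zV\,\partial_zP=0$. Such functions are analytic and are determined by their values on the axis. Since $V$ is nonzero and vanishes on the top, it is not constant on the axis. Hence $P$ is constant over $J$, and by interior unique continuation it is constant on the whole sheet.

So $p_\infty$ equals a constant $c$ along the curve of the link. On the child's terrace $p_\infty$ is analytic, by reflection. Near a point where the final segment ceases to be straight, write the curve as $x_2=\phi(x_1)$. The function $\phi$ vanishes to infinite order at $0$, and is nonzero at points accumulating at $0$.

If $p_\infty-c$ were not identically zero on the terrace, it would equal $x_2^jq(x_1,x_2)$, with $q$ analytic and $q(\cdot,0)\not\equiv0$. But $|q(x_1,0)|\le C|\phi(x_1)|$ at the points just mentioned, which is impossible. Thus $p_\infty$ has constant Cauchy data on the terrace, and $p_\infty\equiv c$. It follows that $P=c$ on every link with an end in $Q$.

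*Step 4: strong convergence.* Extend $p_2$ into $\mathcal T$ by reflection and put $W=p-p_2$. Let $\chi$ be a cutoff that equals one on $D_Q\cup\mathcal T_Q$, is supported over $\frac{11}{10}Q$ below the top of $D$, and depends only on $x'$ in $\mathcal T$. Test the equation of $W$ with $\chi^2W$. Since $\nabla p_2\to0$ and $o_Q^*\to0$,
$$\int\chi^2|\nabla W|^2\le C\int|\nabla\chi|^2W^2+o(s).$$
The integral on the right is $o(s)$. In $D$ this follows from (5.3). In $\mathcal T$, the gradient of $\chi$ is supported on the links of Step 3, where the rescaled $W$ tends to zero in $L^2$.

Integration along vertical lines, together with (5.3), now gives $|W|_{\mathcal T_Q}\to0$. Therefore $[p-c]_Q\to0$, and both $c_Q$ and $c_{Q'}$ tend to $c$. □

**THEOREM 5.2.** *For every small $\varepsilon$ and $0\le\kappa\le\varepsilon$ there is a finite-dimensional space $X\subset L^2(\omega)$, spanned by indicators of balls with closure in $\omega$, such that every adjoint state satisfies*
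$$\sum_Qw_Q[p]_Q^*\le C\,\mathcal N(p),\qquad\mathcal N(p):=\|\Pi p\|_{L^2(\omega)}+\sum_Qw_Qo_Q .$$
*Here $\Pi$ is the orthogonal projection onto $X$, and $C$ is independent of $\varepsilon$ and $\kappa$.*

*Proof.* The sum $\mathcal S=\sum w_Q[p]_Q$ is finite, by (4.1) and $p\in H^1(\Omega)$. For $x_0'\in U\cap[-\frac52,\frac52]^2$ put
$$Y(x_0')=\delta(x_0')^4\|p\|_{L^2(\omega)}+\sum_Qw_Q[p]_Q\,\Lambda(x_0',x_Q)^{-4}.$$
We have $\tilde g\le g-\delta$, $w_Q\approx\delta e^{-\beta A/c_1}$ on $Q$, and $\delta(x_0')/\delta(z')\le\Lambda(x_0',z')$. Interior estimates, and Neumann estimates at the top, therefore give
$$|p|+\delta|\nabla p|\le C\,\frac{Y(x_0')}{\delta(x_0')}\,\Lambda(x_0',\cdot)^5e^{\beta A/c_1}$$
in the layer and the shell of Theorem 3.4. That theorem shows that $w_Q|p|\le CY(x_Q)$ on $D_Q^*\cap\{x_3>g\}$. The rest of $D_Q^*$ is covered by the boxes of the cells touching $Q$.

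Counting dyadic squares of each size shows that $\sum_Q\Lambda(x_Q,z')^{-4}\le C$ for all $z'\in U$. Hence
$$\sum_Qw_Q[p]_Q^*\le C\big(\mathcal S+\|p\|_{L^2(\omega)}\big), \tag{5.4}$$
with $C$ independent of $\varepsilon$.

Next, $|c_Q|\le|c_{Q'}|+|c_Q-c_{Q'}|$ for the parent $Q'$, and $|c_Q|\le C\|p\|_{L^2(\omega)}$ for roots. By (4.1) and (5.2),
$$\mathcal S\le C\eta\sum w_Q[p]_Q^*+CC_\eta\sum w_Qo_Q+C\|p\|_{L^2(\omega)} .$$
Fix $\eta$ small and combine this with (5.4). We obtain the assertion with $p$ in place of $\Pi p$.

Over $\{3/2\le|x'|_\infty\le2\}$ there are only finitely many cells. Theorem 3.4, with $T$ large, bounds $p$ there at all heights above $g$. Caccioppoli's inequality then gives
$$\|p\|_{H^1(\omega)}\le C(\varepsilon)\Big(\|p\|_{L^2(\omega)}+\sum w_Qo_Q\Big).$$
Indicators of balls span a dense subspace of $L^2(\omega)$. By Rellich's theorem we can choose $X$ so that $\|v-\Pi v\|_{L^2(\omega)}\le\|v\|_{H^1(\omega)}/(2C(\varepsilon))$ for all $v\in H^1(\omega)$. Then $\|p\|_{L^2(\omega)}\le2\mathcal N(p)$. □

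## 6. Failure of the Regularity Assumption.

We consider triples $(h,\tau,\sigma)$, where $h\in H^1(\Omega)$ has zero trace on $E$ and $\sigma\in X$. We measure them by
$$\|(h,\tau,\sigma)\|=\max\Big\{\sup_Q|h|_{Z_Q}/I_Q,\ \ \sup_Q\|\tau_Q\|,\ \ \|\sigma\|_{L^2(\omega)}/s\Big\}.$$

**LEMMA 6.1.** *Let $\mathcal F\in H^1(\Omega)^*$ satisfy $|\mathcal F(p)|\le Ms\,\mathcal N(p)$ for every adjoint state. Then there is a triple with $\|(h,\tau,\sigma)\|\le M$ and*
$$a(h,v)+a'(\tau,v)-\int\sigma v=\mathcal F(v)\qquad\forall v\in H^1(\Omega). \tag{6.1}$$

*Proof.* Let $\tau$, $\sigma$ and $k_Q\in H^1(Z_Q)$ vary subject to
$$\|\tau_Q\|\le M,\qquad\|\sigma\|_{L^2(\omega)}\le Ms,\qquad|k_Q|_{Z_Q}\le MI_Q .$$
Let $h$ be the corresponding solution of (6.1). The points $(h|_E,(h|_{Z_Q}-k_Q)_Q)$ form a convex subset of $L^1(E)\times\prod_QH^1(Z_Q)$. It is compact in the product of the weak topologies, because the series defining $a'$ converges uniformly by (4.1).

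If this set does not contain zero, it is strictly separated from zero by some $(\mu_E,(\mu_Q))$ with finitely many $\mu_Q$ nonzero. For the associated adjoint state, this means
$$\mathcal F(p)+\int\sigma p-a'(\tau,p)-\sum\mu_Q(k_Q)>0$$
for all admissible $\tau,\sigma,k$. Minimizing over them gives $\mathcal F(p)>Ms\,\mathcal N(p)$, a contradiction. □

We can now prove the main result.

**THEOREM 6.2.** *Let $c\in\{0,1\}$. There exist a bounded Lipschitz domain $\Omega\subset\mathbb R^3$ with connected boundary $\Gamma$, a compact planar set $E\subset\Gamma$ of positive area, distinct points $\xi_1,\dots,\xi_m\in\Omega$ and nonzero numbers $\lambda_1,\dots,\lambda_m$, with $m\ge1$, such that the problem*
$$-\Delta\varphi+c\,\varphi=\sum_{j=1}^m\lambda_j\delta_{\xi_j}\ \text{ in }\Omega,\qquad\partial_\nu\varphi=0\ \text{ on }\Gamma$$
*has a solution that vanishes on $E$.*

*Proof.* Take $\kappa=c\varepsilon$. We look for a small triple such that
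$$a_\tau(u_0+h,v)=\int(f_0+\sigma)v\qquad\forall v\in H^1(\Omega). \tag{6.2}$$
This is (6.1) with $\mathcal F=-r_0-\mathcal R(h,\tau)$, where
$$\mathcal R(h,\tau)(v)=(a_\tau-a)(u_0+h,v)-a'(\tau,v).$$

The functional $\mathcal R$ is supported on the zones and vanishes to second order at zero. For two triples of norm at most $\varrho$, with $\varrho$ small, whose difference has norm $\varrho'$, we have
$$|(\mathcal R_1-\mathcal R_2)(v)|\le C\varrho\varrho'\,s\sum_Qw_Q|v|_{Z_Q}. \tag{6.3}$$
For an adjoint state $v=p$, Theorem 5.2 bounds this by $C\varrho\varrho's\,\mathcal N(p)$, with $C$ independent of $\varepsilon$. Summing (5.1) over the cells gives
$$|r_0(p)|\le\eta(\varepsilon)\,s\,\mathcal N(p),\qquad\eta(\varepsilon)\to0 .$$

Start from the zero triple, and obtain the next one by applying Lemma 6.1 to $-r_0$. At each later step, add the triple that Lemma 6.1 provides for minus the last increment of $\mathcal R$. For small $\varepsilon$, all iterates have norm at most $2\eta(\varepsilon)$, and the norms of the increments decrease at least by the factor $1/2$.

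By (4.1), (6.1) and (6.3), the functions $h$ also converge in $H^1(\Omega)$. The limit solves (6.2), and $h=0$ on $E$.

Let $u$ be the function $u_0+h$, transported to $\Omega_\tau$. It vanishes a.e. on $E$. It is not constant on any zone, since $|h|_{Z_Q}\le2\eta(\varepsilon)I_Q$ and $V$ is not constant there. It solves the homogeneous Neumann problem for $-\Delta+\kappa^2$ with source
$$f_0+\sigma-\Big(\int_{B_0}u\Big)\mathbf 1_{B_0}.$$
This is a finite combination of indicators of balls that are compactly contained in $\Omega_\tau$ and do not meet the zones.

By the mean value property, the potential of the indicator of a ball coincides, outside that ball, with a multiple of the fundamental solution at its center. Changing $u$ only inside the balls, we obtain a solution $\varphi$ whose source is a finite combination of Dirac measures. The source is nonzero, because $\varphi$ is not constant.

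Since $\varphi$ is continuous near $\Gamma$, it vanishes on the support of the area measure restricted to $E$, and we replace $E$ by this support. If $c=1$, a dilation by the factor $\kappa$ completes the proof. □

**COROLLARY 6.3.** *In the domain of Theorem 6.2 with $c=1$, let $b(x,y,u)=u$.*

(a) *The identity $\sum_j\lambda_jy_u(\xi_j)=0$ holds for every $u\in L^\infty(\Gamma)$ that vanishes outside $E$.*

(b) *Let $J(u)=\frac12\int_\Gamma u^2$, $u_a=-1$ and $u_b=1$. For suitable $\alpha_j$, problem* (P) *has a unique solution $\bar u$, and $\bar u=0$ on $E$. Assumption (2.1) fails at $\bar u$, and there are no Lagrange multipliers for which the first order conditions of* [7] *hold.*

*Proof.* Green's formula gives $\sum_j\lambda_jy_u(\xi_j)=\int_\Gamma\varphi u$, which proves (a).

For (b), put $\bar u={\rm sign}\,\varphi$ on $\Gamma$ and $\alpha_j=y_{\bar u}(\xi_j)$. Every feasible $u$ satisfies $\int_\Gamma\varphi u=\int_\Gamma|\varphi|$, so it equals $\bar u$ where $\varphi\ne0$. Hence $\bar u$ is the unique solution. Since $\sum\lambda_j\varphi_j=\varphi$ vanishes on every $\Gamma_\epsilon$, assumption (2.1) fails.

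If multipliers $\bar\lambda_j$ existed, the first order conditions would give
$$\bar u={\rm Proj}_{[-1,1]}\Big(-\sum_j\bar\lambda_j\varphi_j\Big).$$
This function is continuous on the connected set $\Gamma$. As $\bar u$ takes only the values $0,\pm1$ and vanishes on $E$, it would be identically zero. Then $\varphi$ would have zero Cauchy data on all of $\Gamma$, and its extension by zero would solve the equation across $\Gamma$. By analyticity, $\varphi$ would vanish away from the points $\xi_j$, which is impossible. □
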